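# A Short Convergence Proof for Probability Estimates by Pairwise Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pairwise coupling turns two-class probability estimates into a multi-class estimate. Wu, Lin, and Weng (2004) do this through a quadratic program, and prove that a coordinate iteration converges globally to its unique solution. This paper gives a short, direct proof under the same assumptions. It consists of one identity and two limits, and uses neither subsequences nor optimality conditions. Uniqueness of the solution and redundancy of the nonnegativity constraints, previously proved separately, come out of the same argument. A further estimate gives a linear rate of convergence.

**Keywords:** pairwise coupling, probability estimates, coordinate descent, global convergence

## 1. Introduction

A classification problem with $k\ge2$ classes is often handled by training one classifier for each pair of classes. For a new observation, the classifier for classes $i$ and $j$ returns an estimate $r_{ij}$ of $p_i/(p_i+p_j)$, where $p_1,\dots,p_k$ are the unknown class probabilities. Pairwise coupling is the task of recovering $\mathbf p$ from these estimates.

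A widely used solution is the second approach of Wu, Lin, and Weng (2004), which is the one in LIBSVM (Chang and Lin, 2011). The main theorem about it, their Theorem 4, says that if all $r_{ij}$ are positive, their iteration converges from every probability vector to the unique minimizer of a least-squares problem. We prove this theorem from first principles. We also recover their Theorems 2 and 3(i), on which the original proof rests.

Section 2 describes the method and the earlier arguments. Section 3 states our results, and Section 4 compares the proofs. The entire proof of the main theorem is Appendix A, and the rate is derived in Appendix B.

## 2. Survey of Existing Results

We write $\mathbf e$ for the all-ones vector, $\mathbf e_t$ for the $t$th unit vector, and $\|\cdot\|$ for the Euclidean norm. Let

$$H=\{\mathbf p\in\mathbb R^k:\mathbf e^T\mathbf p=1\},\qquad S=\{\mathbf p\in H:\mathbf p\ge\mathbf 0\}.$$

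### 2.1 Method by Wu, Lin, and Weng

The probability estimate is obtained by minimizing over $S$ the function

$$f(\mathbf p)=\sum_{i<j}(r_{ji}p_i-r_{ij}p_j)^2=\mathbf p^TQ\mathbf p, \tag{1}$$

where the symmetric matrix $Q$ has entries

$$Q_{ii}=\sum_{s:s\ne i}r_{si}^2,\qquad Q_{ij}=-r_{ij}r_{ji}\quad(i\ne j). \tag{2}$$

The objective in their problem (19) is $2f$. Their Algorithm 2 is as follows.

**Algorithm 1**

1. *Choose any $\mathbf p\in S$.*
2. *For $t=1,\dots,k,1,\dots$, compute*

$$\bar p_t=\frac1{Q_{tt}}\Big[f(\mathbf p)-\sum_{j:j\ne t}Q_{tj}p_j\Big],\qquad \bar p_j=p_j\quad(j\ne t), \tag{3}$$

*and replace $\mathbf p$ by $\mathbf p^+=\bar{\mathbf p}/(\mathbf e^T\bar{\mathbf p})$.*

We denote the iterates by $\mathbf p^0,\mathbf p^1,\dots$, and the index used to pass from $\mathbf p^n$ to $\mathbf p^{n+1}$ by $t_n$. The original algorithm stops if $Q\mathbf p=f(\mathbf p)\mathbf e$. Every update fixes such a point, so we may regard the sequence as infinite.

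### 2.2 Proof by Wu, Lin, and Weng

The only earlier proof of convergence that we know is the authors' own. It has four parts.

1. A truncation argument with three cases removes the constraints $\mathbf p\ge\mathbf 0$ (their Theorem 2).
2. The Lagrange conditions reduce the problem to a linear system, whose matrix is shown to be invertible (their Theorem 3(i)).
3. An update that moves $\mathbf p$ is shown to decrease $f$ strictly (their Lemma 5).
4. A subsequence is assumed to have a nonoptimal limit, and is thinned so that its terms share an update index. The first equation of the linear system violated at the limit, in cyclic order from that index, is located. Passing to the limit through each intervening update then gives a contradiction.

### 2.3 Arguments for Related Methods

For Gauss–Seidel iteration on a positive definite system there is a classical direct argument. The decrease of the objective forces the steps to vanish. Each component of the residual is reset to zero once per cycle, so the residual vanishes too. Ostrowski (1954) is a standard reference for convergence proofs based on this decrease. Rusu (2026, Proposition 3) uses the argument for a method that minimizes a positive definite quadratic exactly over the span of the iterate and a unit vector. Mazumder and Wang (2023) obtain rates for cyclic moves toward and away from the vertices of a polytope, with steps set by exact line search or by a gradient rule.

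Algorithm 1 uses a different step, and $Q$ need not be positive definite. For example, let $k=2$ and $r_{12}=r_{21}=1/2$. Then $Q$ is singular, and the update with $t=2$ sends $(1,0)$ to $(1/3,2/3)$, past the minimizer $(1/2,1/2)$. We show that the classical pattern can nevertheless be adapted to it.

## 3. Our Approach

### 3.1 Convergence of Algorithm 1

We treat the update and the normalization as one move,

$$\mathbf p^+=(1-\theta)\mathbf p+\theta\mathbf e_t,$$

where $\theta$ may have either sign. This move lowers $f$ by at least $Q_{tt}\theta^2$. It follows that $Q\mathbf p^n\to\lambda\mathbf e$, where $\lambda=\lim f(\mathbf p^n)$. Expanding $f(\mathbf p^n-\mathbf q)$ then shows that *every* minimizer $\mathbf q$ is the limit of the iterates. Convergence and uniqueness are thus proved together.

**Theorem 1** *Suppose $r_{ij}>0$ for all $i\ne j$. Then $f$ has a unique minimizer $\mathbf p^*$ on $S$, which is also its unique minimizer on $H$. For every $\mathbf p^0\in S$, Algorithm 1 is well defined and $\mathbf p^n\to\mathbf p^*$.*

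Appendix A gives the proof. Singular $Q$ and starting points on the boundary of $S$ need no separate treatment.

Theorem 1 contains Theorems 2 and 4 of Wu, Lin, and Weng (2004). The matrix statements of their Theorem 3(i) follow from observation (4), which opens Appendix A. For $c>0$, it shows that $f(\mathbf v)+c(\mathbf e^T\mathbf v)^2$ vanishes only at $\mathbf v=\mathbf 0$, so $Q+c\,\mathbf e\mathbf e^T$ is positive definite. Also, if $Q\mathbf v+b\mathbf e=\mathbf 0$ and $\mathbf e^T\mathbf v=0$, then $f(\mathbf v)=0$, so $\mathbf v=\mathbf 0$ and $b=0$. Hence $\begin{bmatrix}Q&\mathbf e\\ \mathbf e^T&0\end{bmatrix}$ is invertible.

### 3.2 Rate of Convergence

Because the proof is direct, it can be made quantitative. Put

$$a=\min_iQ_{ii},\qquad B=\max_iQ_{ii},\qquad \mu=\min\{f(\mathbf v):\mathbf e^T\mathbf v=0,\ \|\mathbf v\|=1\}.$$

These numbers are positive by (2) and (4).

**Theorem 2** *Under the assumption of Theorem 1, let $C=16k^2B^2/(a\mu)$. For all $n\ge0$,*

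$$\mu\|\mathbf p^n-\mathbf p^*\|^2\le f(\mathbf p^n)-f(\mathbf p^*)\le\Big(\frac{C}{1+C}\Big)^{\lfloor n/k\rfloor}\big(f(\mathbf p^0)-f(\mathbf p^*)\big).$$

The proof, in Appendix B, follows the error-bound scheme for descent methods (Luo and Tseng, 1993). Theorem 1 does not depend on it.

## 4. Relations Between the Proofs

Three ingredients are due to Wu, Lin, and Weng, and we prove each of them again. Observation (4) is the argument of their Appendix B. The check that normalization is possible appears in their Appendix C. Identity (6) is their equation (46) divided by $(1+\Delta)^2$, where $\Delta=\bar p_t-p_t$ and $\theta=\Delta/(1+\Delta)$. In the variable $\theta$ it takes a single expansion. The passage from small steps to the limit (7) is the classical idea of Section 2.3.

The simplification comes from two changes. First, the original proof keeps only the sign of the decrease, whereas we keep its size. The subsequences, the search for a violated equation, and the limits through successive nonlinear updates in part 4 of Section 2.2 are then replaced by (7).

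Second, we do not characterize the minimizer beforehand. The limit (8) gives convergence, uniqueness, and the redundancy of the constraints at once. This removes the truncation argument of part 1 and the Lagrange system of part 2.

## Appendix A. Proof of Theorem 1

If $f(\mathbf v)=0$, then (1) gives $v_j=(r_{j1}/r_{1j})v_1$ for all $j\ne1$, so the entries of $\mathbf v$ are all positive, all negative, or all zero. Hence

$$f\text{ is positive definite on the subspace }\{\mathbf v:\mathbf e^T\mathbf v=0\}. \tag{4}$$

**The identity.** Let $\mathbf p\in S$. Since $Q_{tt}>0$ and $Q_{tj}<0$ for $j\ne t$, the update (3) gives

$$\bar{\mathbf p}\ge\mathbf 0\qquad\text{and}\qquad(Q\bar{\mathbf p})_t=f(\mathbf p).$$

Moreover $\bar{\mathbf p}\ne\mathbf 0$, for otherwise $\mathbf p=\mathbf e_t$ and the last equation reads $0=Q_{tt}$. So $\mathbf p^+$ is well defined and lies in $S$.

Define $\theta$ by $1-\theta=1/(\mathbf e^T\bar{\mathbf p})$, so that $\mathbf p^+=(1-\theta)\bar{\mathbf p}$. The vector $\mathbf p^+-(1-\theta)\mathbf p$ vanishes outside position $t$, and its entries sum to $\theta$. Thus

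$$\mathbf p^+-\theta\mathbf e_t=(1-\theta)\mathbf p,\qquad (Q\mathbf p^+)_t=(1-\theta)f(\mathbf p). \tag{5}$$

Apply $f$ to the first equation and substitute the second:

$$f(\mathbf p^+)-2\theta(1-\theta)f(\mathbf p)+\theta^2Q_{tt}=(1-\theta)^2f(\mathbf p).$$

That is,

$$f(\mathbf p)-f(\mathbf p^+)=\theta^2\big(Q_{tt}+f(\mathbf p)\big). \tag{6}$$

**The first limit.** Write $\theta_n$ for the value of $\theta$ at step $n$. By (6), $f(\mathbf p^n)$ decreases to some $\lambda\ge0$, and $\theta_n\to0$ because $\min_tQ_{tt}>0$. As $S$ is bounded, the steps $\mathbf p^{n+1}-\mathbf p^n=\theta_n(\mathbf e_{t_n}-\mathbf p^n)$ tend to zero.

Fix $i$. For $n\ge k$, choose $m\in\{n-k,\dots,n-1\}$ with $t_m=i$. Then $\mathbf p^n-\mathbf p^{m+1}$ is a sum of fewer than $k$ steps, so by (5), as $n\to\infty$,

$$(Q\mathbf p^n)_i=(1-\theta_m)f(\mathbf p^m)+\big(Q(\mathbf p^n-\mathbf p^{m+1})\big)_i\longrightarrow\lambda. \tag{7}$$

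**The second limit.** For every $\mathbf q\in H$, (7) gives $\mathbf q^TQ\mathbf p^n\to\lambda$, and so

$$0\le f(\mathbf p^n-\mathbf q)=f(\mathbf p^n)-2\mathbf q^TQ\mathbf p^n+f(\mathbf q)\longrightarrow f(\mathbf q)-\lambda. \tag{8}$$

Thus $f\ge\lambda$ on $H$. Since $\mathbf p^n\in S$, the number $\lambda$ is the infimum of $f$ on both $S$ and $H$, and it is attained because $S$ is compact. If $\mathbf q$ is any minimizer on either set, then $f(\mathbf p^n-\mathbf q)\to0$ by (8), so $\mathbf p^n\to\mathbf q$ by (4). A sequence has only one limit, so the minimizer is unique. $\square$

## Appendix B. Proof of Theorem 2

By Appendix A, $f(\mathbf p^*)=\lambda$ and $Q\mathbf p^*=\lambda\mathbf e$. Put

$$d_n=f(\mathbf p^n)-\lambda,\qquad \mathbf v^n=\mathbf p^n-\mathbf p^*,\qquad \mathbf g^n=Q\mathbf p^n-f(\mathbf p^n)\mathbf e.$$

Expanding gives $d_n=f(\mathbf v^n)=(\mathbf v^n)^T\mathbf g^n$. The first equality yields $\mu\|\mathbf v^n\|^2\le d_n$, which is the left inequality of the theorem. The second yields $d_n^2\le\|\mathbf v^n\|^2\|\mathbf g^n\|^2$. Together they give

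$$d_n\le\|\mathbf g^n\|^2/\mu. \tag{9}$$

Since $Q$ is positive semi-definite, $|Q_{ij}|\le B$. Hence $|(Q\mathbf p)_i|\le B$ and $f(\mathbf p)\le B$ on $S$. Also $|\theta_m|<1$, by (6) and $f\ge0$. By (5) and (6), step $m$ therefore changes $f$ and each component of $Q\mathbf p$ by at most $2B|\theta_m|$. So it changes each component of $\mathbf g$ by at most $4B|\theta_m|$. The component just updated satisfies

$$|g^{m+1}_{t_m}|=|f(\mathbf p^m)-f(\mathbf p^{m+1})-\theta_mf(\mathbf p^m)|\le3B|\theta_m|.$$

For $n\ge k$, following each component from its latest update gives $|g_i^n|\le4B\sum_{m=n-k}^{n-1}|\theta_m|$. By the Cauchy–Schwarz inequality and (6),

$$\|\mathbf g^n\|^2\le16k^2B^2\sum_{m=n-k}^{n-1}\theta_m^2\le\frac{16k^2B^2}{a}(d_{n-k}-d_n).$$

With (9), this gives $d_n\le C(d_{n-k}-d_n)$, that is, $d_n\le\frac{C}{1+C}d_{n-k}$. Iterating, and using that $d_n$ is nonincreasing, proves the right inequality. $\square$

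## References

C.-C. Chang and C.-J. Lin. LIBSVM: a library for support vector machines. *ACM Transactions on Intelligent Systems and Technology*, 2(3):27:1–27:27, 2011.

Z.-Q. Luo and P. Tseng. Error bounds and convergence analysis of feasible descent methods: a general approach. *Annals of Operations Research*, 46:157–178, 1993.

R. Mazumder and H. Wang. A cyclic coordinate descent method for convex optimization on polytopes. arXiv:2303.07642, 2023.

A. M. Ostrowski. On the linear iteration procedures for symmetric matrices. *Rendiconti di Matematica e delle sue Applicazioni (5)*, 14:140–163, 1954.

C. Rusu. Scaled coordinate descent for convex quadratic programs. arXiv:2611.34123, 2026.

T.-F. Wu, C.-J. Lin, and R. C. Weng. Probability estimates for multi-class classification by pairwise coupling. *Journal of Machine Learning Research*, 5:975–1005, 2004.
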